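\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\epsG}{\eps_{\mathrm{G}}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rdalpha}[2]{\mathrm{D}_{\alpha}\left(#1\,\middle\|\,#2\right)}
\newcommand{\renyi}{R\'enyi}

\begin{document}
\title{R\'enyi Differential Privacy of Sampled Mechanisms with Arbitrary Noise:\\ A Sharp Threshold in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \renyi\ differential privacy of the Sampled Gaussian mechanism is quadratic in the sampling rate $q$, but only up to orders of about $\sigma^2\ln(1/q)$. We determine how far this guarantee can be improved by using any other noise in $\R^d$ with the same mean squared norm $d\sigma^2$.

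We prove a lower bound for every noise, including biased and input-dependent noise. The $\ell_2$-Laplace distribution meets it at all orders and all sampling rates simultaneously, once $\sigma$ is raised to $(1+2/d)(\sigma+d^{-1/2})$. As $q\to0$, there is a sharp threshold at $d=\sigma^2\ln^2(1/q)$. Below it, the quadratic law can be extended to orders polynomial in $1/q$. Above it, the law fails for every noise at an explicit logarithmic order, which decreases to $2\sigma^2\ln(1/q)$ as $d$ grows. Far above the threshold, no algorithm that estimates a sum from the sample with the same error can postpone the failure by more than a factor of $e$.
\end{abstract}

\section{Introduction and Definitions}

The Sampled Gaussian mechanism (SGM) keeps each record with probability $q$, evaluates a function of $\ell_2$-sensitivity 1 on the records kept, and adds $\calN(0,\sigma^2\mathbb{I}^d)$. It is the basic step of differentially private stochastic gradient descent~\cite{Abadi}. Mironov, Talwar and Zhang~\cite{MTZ} showed that its \renyi\ differential privacy (RDP) does not depend on $d$, and they gave a procedure that computes it. They also proved the bound $\eps\leq 2q^2\alpha/\sigma^2$ for a limited range of orders $\alpha$. For fixed $\sigma\geq4$ and $q\to0$, this range is $\alpha\leq(\frac12-o(1))\sigma^2L$, where throughout this paper
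\[
L=\ln(1/q).
\]

For Gaussian noise some restriction on the order is necessary. At orders proportional to $\sigma^2L$ the RDP curve goes through a phase transition, after which most of the benefit of sampling is lost. This behavior was one motivation for truncated concentrated differential privacy~\cite{tCDP}. Wang, Balle and Kasiviswanathan~\cite{WBK} and Zhu and Wang~\cite{ZW} studied it for a general base mechanism, with upper and lower bounds in terms of that mechanism's RDP curve.

These results leave open whether a better choice of noise would remove the restriction. In one dimension Laplace noise has bounded privacy loss, so sampling helps it at every order. Moreover, the comparison of the two directions of the divergence in~\cite{MTZ} applies to every centrally symmetric noise. The step of that analysis that eliminates $d$, however, is specific to Gaussians. We ask for the best RDP attainable at a given error in dimension $d$, and obtain three results.

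First, one distribution is nearly optimal for all $\alpha$ and $q$ at once (Theorem~\ref{thm:universal}). It is the $\ell_2$-Laplace distribution~\cite{CM,HT}, and the comparison is non-asymptotic.

Second, the answer changes abruptly at $d=\sigma^2L^2$ (Theorem~\ref{thm:phase}). In lower dimension the range of orders in~\cite{MTZ} can be enlarged exponentially. When $d\gg\sigma^2L^2$, no noise improves either the range or the constant by more than a factor of $4+o(1)$. Furthermore, the exact value computed in~\cite{MTZ} is the best dimension-free guarantee at every $\alpha$, $q$ and $\sigma$ (Theorem~\ref{thm:closed}).

Third, the transition persists for arbitrary algorithms that are run on the sample, even those that are not private without sampling (Theorem~\ref{thm:all}).

The closest earlier work on the choice of noise concerns mechanisms without sampling. Hardt and Talwar~\cite{HT} treated pure differential privacy up to constant factors, and Steinke and Ullman~\cite{SU} proved lower bounds that interpolate between pure and approximate privacy. Their bounds suggest the scale $\min(\alpha/\sigma^2,\sqrt d/\sigma)$ for RDP without sampling. They cannot locate the transition, because sampling exponentiates this quantity together with its unknown constant. Dong, Su and Zhang~\cite{DSZ} proved a central limit theorem for high-dimensional noise under a random shift. Wei, Bienstock and Polychroniadou~\cite{WBP} showed that Gaussian noise is asymptotically optimal among additive noise distributions as $d\to\infty$, under $(\eps,\delta)$-differential privacy. They left data-dependent noise and non-additive mechanisms open. Joseph, Kulesza and Yu~\cite{JKY} computed the $(\eps,\delta)$-guarantee of $\ell_2$-Laplace noise and found that it compares well with Gaussian noise. Noise has also been optimized numerically for KL and \renyi\ objectives~\cite{Alghamdi,Gilani}. We know of no earlier lower bound that is sharp uniformly in the order, even for $q=1$. Table~\ref{tab:summary} places our results next to the earlier ones.

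\begin{defi}[RDP~\cite{RDP}]
For $\alpha>1$ let $\rdalpha{P}{Q}=\frac1{\alpha-1}\ln\E_Q[(\mathrm{d}P/\mathrm{d}Q)^\alpha]$, taken to be infinite unless $P\ll Q$. Two datasets are adjacent if one is obtained from the other by adding a record. A mechanism $\M$ is $(\alpha,\eps)$-RDP if $\rdalpha{\M(S)}{\M(S')}\leq\eps$ for all adjacent $S,S'$. It is $\rho$-zCDP~\cite{zCDP} if it is $(\alpha,\rho\alpha)$-RDP for all $\alpha>1$.
\end{defi}

\begin{defi}[Sampled mechanism with arbitrary noise]
A \emph{noise} is a measurable family $\xi=(\xi_\theta)_{\theta\in\R^d}$ of random vectors in $\R^d$. It has \emph{level} $\sigma$ if $\E\|\xi_\theta\|^2\leq d\sigma^2$ for every $\theta$, where $\|\cdot\|$ is the Euclidean norm. Given a function $f$ and a rate $0<q\leq1$, the sampled mechanism includes each record in a set $T$ independently with probability $q$, and outputs $f(T)+\xi_{f(T)}$.

Let $\eps_\xi(\alpha,q)$ be the least $\eps$ for which this mechanism is $(\alpha,\eps)$-RDP whenever $f$ has $\ell_2$-sensitivity at most~1. Let $\eps^*(\alpha,q,\sigma,d)$ be the infimum of $\eps_\xi(\alpha,q)$ over all noises of level $\sigma$.
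\end{defi}

Two noises that do not depend on $\theta$ will serve as benchmarks. For Gaussian noise, Theorem~4 and Corollary~7 of~\cite{MTZ} give the value
\begin{equation}\label{eq:gauss}
\epsG(\alpha,q,\sigma)=\frac1{\alpha-1}\ln\E\Big[\big(1-q+qe^{N/\sigma-1/(2\sigma^2)}\big)^\alpha\Big],\qquad N\sim\calN(0,1).
\end{equation}
The $\ell_2$-Laplace noise $\Lap(\lambda)$ has density proportional to $e^{-\lambda\|y\|}$. Its norm is Gamma distributed with shape $d$ and rate $\lambda$, so it has level $\sqrt{d+1}/\lambda$.

Our bounds are expressed through the likelihood ratio of a von Mises--Fisher distribution to the uniform distribution on the sphere.

\begin{defi}[Spherical pair]
Let $U$ be the first coordinate of a uniformly random unit vector in $\R^d$. Its density on $[-1,1]$ is proportional to $(1-u^2)^{(d-3)/2}$. For $\kappa>0$ put
\[
Z(\kappa)=\E[e^{\kappa U}],\qquad X_\kappa=\frac{e^{\kappa U}}{Z(\kappa)},\qquad
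A_\alpha(\kappa)=\E[(1-q+qX_\kappa)^\alpha],\qquad V_\alpha(\kappa)=\frac{\ln A_\alpha(\kappa)}{\alpha-1}.
\]
\end{defi}

The odd moments of $U$ vanish, and $\E[U^{2k}]=(2k-1)!!/(d(d+2)\cdots(d+2k-2))\leq(2k-1)!!/d^k$. Hence
\begin{equation}\label{eq:subgauss}
0\leq\ln Z(t)\leq t^2/(2d).
\end{equation}
We write
\[
R=\sigma\sqrt d,\qquad\kappa_0=\frac{d-1-1/R}{R},
\]
and \emph{assume throughout that $d\geq4$ and $R\geq2$}.

\begin{table}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Reference & Conditions & Privacy bound\\ \midrule
Mironov et al.~\cite{MTZ} & Gaussian noise, $\sigma\geq4$, $\alpha\leq(\frac12-o(1))\sigma^2L$ & $\eps\leq2q^2\alpha/\sigma^2$\\ \midrule
Hardt, Talwar~\cite{HT} & no sampling, pure DP & $\ell_2$-Laplace optimal up to a constant\\ \midrule
Wei et al.~\cite{WBP} & additive noise, no sampling, $(\eps,\delta)$-DP & Gaussian optimal as $d\to\infty$\\ \midrule
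Theorem~\ref{thm:universal} & any noise, all $\alpha$ and $q$ & $\eps^*\geq\eps_{\Lap((d-1)/(R+1))}$\\ \midrule
Theorem~\ref{thm:phase} & any noise, $\tau<1$ & quadratic up to $\alpha=q^{-(1-\tau)+o(1)}$\\
 & any noise, $\tau>1$ & quadratic up to $\alpha\sim\tau\Lambda^{-1}(1/\tau)\,\sigma^2L$\\ \midrule
Corollary~\ref{cor:all} & any algorithm, $\tau=\infty$, $\alpha\geq(1+\eta)2e\sigma^2L$ & $\eps\geq(\eta-o(1))L$\\
\bottomrule
\end{tabular}
\end{center}
\caption{\small Privacy at mean squared error $d\sigma^2$. In the rows involving $L$ or $\tau$, the level $\sigma$ is fixed, $q\to0$, and $\sqrt d/(\sigma L)\to\tau$. The function $\Lambda$ is given in~(\ref{eq:Lambda}), and $\tau\Lambda^{-1}(1/\tau)$ decreases to 2 as $\tau\to\infty$. Both ranges in Theorem~\ref{thm:phase} are optimal.}\label{tab:summary}
\end{table}

\section{Reducing to the Spherical Pair}

The lower bound shifts the noise in a random direction and looks only at the angle between the output and that direction. Before the shift, this angle has the same distribution for every noise. After the shift, a convexity argument shows that noise of constant norm is the hardest to detect.

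For $y\in\R^d$ and a unit vector $v$, let $C(y,v)=\langle y,v\rangle/\|y\|$, with the convention that $C(0,v)$ is the first coordinate of $v$.

\begin{lem}\label{lem:angle}
Let $\xi$ be a random vector with $\E\|\xi\|^2\leq R^2$, and let $v$ be an independent uniformly random unit vector. Then $C(\xi,v)$ is distributed as $U$. For every continuous, convex, nondecreasing $g\colon[-1,1]\to\R$,
\[
\E[g(C(\xi+v,v))]\geq\E[X_{\kappa_0}\,g(U)].
\]
\end{lem}
\begin{proof}
Conditioned on $\xi$, the variable $C(\xi,v)$ has the law of $U$. We may therefore call it $U$, and it is independent of $\|\xi\|$. Almost surely $|U|<1$ and $C(\xi+v,v)=h(\|\xi\|,U)$, where
\[
h(r,u)=\frac{ru+1}{D(r,u)},\qquad D(r,u)=\sqrt{r^2+2ru+1}.
\]

We first replace $\|\xi\|$ by $R$. Fix $u\in(-1,1)$ and regard $h$ as a function of $r^2$. Differentiation gives
\[
\frac{\partial h}{\partial(r^2)}=-\frac{1-u^2}{2D(r,u)^3}.
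\]
Since $R\geq2$, the difference $D(r,u)^2-D(R,u)^2=(r-R)(r+R+2u)$ has the sign of $r-R$. Thus the derivative is below its value at $R$ when $r<R$, and above it when $r>R$. Consequently $h$ lies above its tangent:
\[
h(r,u)\geq h(R,u)-\frac{1-u^2}{2D(R,u)^3}\,(r^2-R^2)\qquad\text{for all }r\geq0.
\]
It follows that $\E[h(\|\xi\|,u)]\geq h(R,u)$. Jensen's inequality, applied conditionally on $U$, now yields
\begin{equation}\label{eq:jensen}
\E[g(C(\xi+v,v))]\geq\E[g(h(R,U))].
\end{equation}

Next we find the law of $h(R,U)$. It is the law of $C(y,v)$ when $v$ is fixed and $y$ is uniform on the sphere of radius $R$ around $v$. The origin lies inside this sphere. The ray in a unit direction $\omega$ with $\langle\omega,v\rangle=u$ meets the sphere once, at distance $u+s$, where $s=\sqrt{R^2-1+u^2}$. The outer unit normal at that point has inner product $s/R$ with $\omega$. Hence the direction of $y$ has density
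\[
p(u)=\Big(\frac{u+s}{R}\Big)^{d-1}\frac Rs
\]
with respect to the uniform distribution, and the right-hand side of~(\ref{eq:jensen}) equals $\E[p(U)g(U)]$. Using $s\leq R$ and $u/s\leq1/R$, we get
\[
(\ln p)'(u)=\frac{d-1-u/s}{s}\geq\kappa_0.
\]
Therefore $p(u)-e^{\kappa_0u}/Z(\kappa_0)$, which has mean zero under the law of $U$, is nonpositive to the left of some $u_0$ and nonnegative to its right. Multiplying by $g(u)-g(u_0)$ and taking expectations gives $\E[p(U)g(U)]\geq\E[X_{\kappa_0}g(U)]$.
\end{proof}

\begin{thm}\label{thm:lower}
For every noise $\xi$ of level $\sigma$, every $\alpha>1$ and every $0<q\leq1$,
\[
\eps_\xi(\alpha,q)\geq V_\alpha(\kappa_0).
\]
\end{thm}
\begin{proof}
Let $\eps=\eps_\xi(\alpha,q)$, which we may assume to be finite. Draw $\theta\sim\calN(0,n^2\mathbb{I}^d)$ and an independent uniform unit vector $v$. Let $P_0$ be the law of $(\theta,v,\theta+\xi_\theta)$, let $P_1$ be the law of $(\theta,v,\theta+v+\xi_{\theta+v})$, and put $P=(1-q)P_0+qP_1$.

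For fixed $\theta$, $v$ and a record $x$, the function $f(T)=\theta+v\cdot\mathbf 1\{x\in T\}$ has sensitivity 1. Its sampled mechanism, run on $\emptyset$ and on $\{x\}$, produces the third coordinate of $P_0$ and of $P$, respectively. Averaging the RDP guarantee over $\theta$ and $v$, we obtain
\begin{equation}\label{eq:moment}
\E_{P_0}[(\mathrm{d}P/\mathrm{d}P_0)^\alpha]\leq e^{(\alpha-1)\eps}.
\end{equation}

Consider the statistic $C=C(y-\theta,v)$ of a triple $(\theta,v,y)$. Under $P_0$ it is distributed as $U$. Under $P_1$ it equals $C(\xi_{\theta+v}+v,v)$. The pairs $(\theta+v,v)$ and $(\theta,v)$ are within $1/n$ in total variation. So the law of $C$ under $P_1$ is within $1/n$ of the law of $C(\xi_\theta+v,v)$, to which Lemma~\ref{lem:angle} applies.

Let $G(u)=1-q+qe^{\kappa_0u}/Z(\kappa_0)$. This function is increasing and log-convex, so $G^{\alpha-1}$ is increasing and convex for every $\alpha>1$. The lemma gives
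\[
\E_P[G(C)^{\alpha-1}]\geq\E[(1-q+qX_{\kappa_0})G(U)^{\alpha-1}]-\frac{G(1)^{\alpha-1}}n=A_\alpha(\kappa_0)-\frac{G(1)^{\alpha-1}}n.
\]
On the other hand, H\"older's inequality and~(\ref{eq:moment}) give
\[
\E_P[G(C)^{\alpha-1}]\leq\big(e^{\eps}\,\E_{P_0}[G(C)^\alpha]\big)^{1-1/\alpha}=\big(e^\eps A_\alpha(\kappa_0)\big)^{1-1/\alpha}.
\]
Letting $n\to\infty$ shows that $A_\alpha(\kappa_0)\leq e^{(\alpha-1)\eps}$.
\end{proof}

\section{RDP Analysis of the Spherical Pair}

Section~\ref{ss:laplace} shows that $V_\alpha$ is also an upper bound on the RDP of $\ell_2$-Laplace noise, so that it determines $\eps^*$ up to a small change in $\sigma$. Section~\ref{ss:closed} bounds $V_\alpha$ in closed form and compares it with SGM. Section~\ref{ss:phase} finds the order at which the quadratic law ends.

\subsection{Proving That $\ell_2$-Laplace Noise Is Nearly Optimal}\label{ss:laplace}

We use the following result of Mironov et al.~\cite[Theorem 5, Lemma 6 and the remark after Corollary 7]{MTZ}. If $P$ has a positive, centrally symmetric density on $\R^d$ and $Q$ is a translate of $P$, then for all $\alpha>1$ and $q\in[0,1]$,
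\begin{equation}\label{eq:AB}
\rdalpha{P}{(1-q)P+qQ}\leq\rdalpha{(1-q)P+qQ}{P}.
\end{equation}
The remaining direction is handled by the cut criterion of Karlin and Novikoff~\cite{KN}.

\begin{lem}\label{lem:laplace}
If $0<\lambda\leq\kappa-\ln Z(\kappa)$, then $\eps_{\Lap(\lambda)}(\alpha,q)\leq V_\alpha(\kappa)$ for all $\alpha>1$ and $0<q\leq1$.
\end{lem}
\begin{proof}
As in~\cite[Theorem 4]{MTZ}, condition on the sample drawn from the records that the two datasets share. By joint quasi-convexity of \renyi\ divergence~\cite{vEH}, translation invariance and~(\ref{eq:AB}), it suffices to bound $\rdalpha{(1-q)P+qQ}{P}$, where $P=\Lap(\lambda)$ and $Q$ is its translate by a vector $v$ with $0<\|v\|\leq1$. Rescaling replaces $\lambda$ by $\lambda\|v\|$ and preserves the hypothesis, so we may take $\|v\|=1$. We will show that the privacy loss
\[
\ell=\lambda(\|y\|-\|y-v\|),\qquad y\sim P,
\]
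satisfies $\E[\Psi(e^\ell)]\leq\E[\Psi(X_\kappa)]$ for every convex $\Psi$ on $(0,\infty)$. The lemma is the case $\Psi(x)=(1-q+qx)^\alpha$.

Let $r_1=\|y\|$ and $r_2=\|y-v\|$, and let $z$ be the distance from $y$ to the line spanned by $v$. After integrating out rotations about that line, the volume element is proportional to $z^{d-3}r_1r_2\ud r_1\ud r_2$. Put $s=r_1+r_2\geq1$ and $t=r_1-r_2\in[-1,1]$. Then $4r_1r_2=s^2-t^2$, and Heron's formula gives $4z^2=(s^2-1)(1-t^2)$. With $k=(d-3)/2>0$, the density of $(s,t)$ is therefore proportional to
\[
(s^2-1)^k(1-t^2)^k(s^2-t^2)\,e^{-\lambda(s+t)/2}.
\]
Integrating over $s$, we find that $\ell=\lambda t$ has density
\[
\varphi(x)\propto(\lambda-x)^k(\lambda+x)^k(M-x^2)\,e^{-x/2}\qquad\text{on }(-\lambda,\lambda),
\]
for some constant $M>\lambda^2$. The variable $\ln X_\kappa$ has density
\[
\varphi_*(x)\propto(b-x)^k(a+x)^k\qquad\text{on }(-a,b),
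\]
where $a=\kappa+\ln Z(\kappa)$ and $b=\kappa-\ln Z(\kappa)$. By hypothesis $a\geq b\geq\lambda$. On $(-\lambda,\lambda)$ we thus have
\[
\Big(\ln\frac{\varphi}{\varphi_*}\Big)''\leq k\left[\frac1{(b-x)^2}-\frac1{(\lambda-x)^2}+\frac1{(a+x)^2}-\frac1{(\lambda+x)^2}\right]\leq0.
\]
So the set $\{\varphi>\varphi_*\}$ is a bounded interval $(x_1,x_2)$, unless it is empty and the two laws coincide.

Let $\psi$ be the affine function that agrees with $\Psi$ at $e^{x_1}$ and $e^{x_2}$. Both $(\Psi-\psi)(e^x)$ and $\varphi_*(x)-\varphi(x)$ are nonpositive on $(x_1,x_2)$ and nonnegative elsewhere. Their product therefore has a nonnegative integral. The function $\psi$ contributes nothing to this integral, because $\E[e^\ell]=\E[X_\kappa]=1$. This proves the claim.
\end{proof}

\begin{thm}\label{thm:universal}
Let $\lambda=(d-1)/(R+1)$. The noise $\Lap(\lambda)$ has level $(1+2/d)(\sigma+d^{-1/2})$. For every noise $\xi$ of level $\sigma$, every $\alpha>1$ and every $0<q\leq1$,
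\[
\eps_{\Lap(\lambda)}(\alpha,q)\leq V_\alpha(\kappa_0)\leq\eps_\xi(\alpha,q).
\]
\end{thm}
\begin{proof}
We have $\sqrt{d+1}/\lambda=(\sigma+d^{-1/2})\sqrt{d(d+1)}/(d-1)$. The inequality $\sqrt{d(d+1)}/(d-1)\leq1+2/d$ is equivalent to $d(d-4)(d+1)+4\geq0$, which proves the first statement.

By Theorem~\ref{thm:lower}, Lemma~\ref{lem:laplace} and~(\ref{eq:subgauss}), it remains to check that $\lambda\leq\kappa_0-\kappa_0^2/(2d)$. Put $n=d-1$. Since $R\geq2$ and $\kappa_0\leq n/2$,
\[
\frac{n}{\kappa_0-\kappa_0^2/(2d)}=\frac n{\kappa_0}+\frac n{2d-\kappa_0}=R+\frac1{n-1/R}+\frac n{2d-\kappa_0}\leq R+\frac2{2n-1}+\frac{2n}{3n+4}\leq R+1.
\]
The last step is equivalent to $2n^2+n\geq12$, which holds for $n\geq3$.
\end{proof}

\subsection{Closed-Form Bounds}\label{ss:closed}

Let $c(a)=2a/(1+\sqrt{1+4a^2})$ be the inverse of the increasing convex map $c\mapsto c/(1-c^2)$ on $[0,1)$. Define
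\begin{equation}\label{eq:Lambda}
\Lambda(a)=\int_0^1c(as)\ud s=\frac1{2a}\left(\sqrt{1+4a^2}-1-\ln\frac{1+\sqrt{1+4a^2}}2\right).
\end{equation}
Both $c$ and $\Lambda$ are concave and increase strictly from 0 to 1. From $c=a(1-c^2)$ we get $a-a^3\leq c(a)\leq a$, and so
\begin{equation}\label{eq:Lambda-small}
a/2-a^3/4\leq\Lambda(a)\leq a/2.
\end{equation}
The next lemma is an integrated form of Amos's bounds on ratios of Bessel functions~\cite{Amos}. We include a short proof.

\begin{lem}\label{lem:Z}
For all $t>0$, we have $t\Lambda(t/d)\leq\ln Z(t)\leq t\Lambda(t/(d-1))$.
\end{lem}
\begin{proof}
Integration by parts gives $t\,\E[(1-U^2)e^{tU}]=(d-1)\E[Ue^{tU}]$. Hence $m=Z'/Z$ satisfies
\[
m'=1-m^2-(d-1)m/t.
\]
Since $\ln Z$ is convex, $m'\geq0$, and this says that $m(t)\leq c(t/(d-1))$.

For the other direction let $y(t)=c(t/d)$. Then $1-y^2-(d-1)y/t=y/t\geq y'$ by concavity. Subtracting,
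\[
(m-y)'\geq-\big(m+y+(d-1)/t\big)(m-y).
\]
Thus $t^{d-1}\exp\big(\int_0^t(m+y)\big)\,(m-y)$ is nondecreasing. It vanishes at $t=0$, so $m(t)\geq c(t/d)$. Integrating the two bounds on $m$ completes the proof.
\end{proof}

\begin{thm}\label{thm:closed}
The optimal RDP $\eps^*=\eps^*(\alpha,q,\sigma,d)$ satisfies the following.
\begin{enumerate}
\item[(a)] For all $\alpha>1$,
\[
\eps^*\geq\frac\alpha{\alpha-1}\left(\kappa_0\Lambda\Big(\frac{\alpha\kappa_0}d\Big)-\frac1{2\sigma^2}-L\right).
\]
\item[(b)] If $\alpha\geq2$ is an integer and $\gamma=(3+\alpha^2/\sigma^2)/d<1$, then
\[
\epsG\big(\alpha,q,\sigma/\sqrt{1-\gamma}\big)\leq\eps^*\leq\epsG(\alpha,q,\sigma).
\]
\item[(c)] For all fixed $\alpha>1$, $q$ and $\sigma$, we have $\lim_{d\to\infty}\eps^*=\epsG(\alpha,q,\sigma)$.
\end{enumerate}
\end{thm}
\begin{proof}
Gaussian noise has level $\sigma$, so $V_\alpha(\kappa_0)\leq\eps^*\leq\epsG(\alpha,q,\sigma)$. Note also that
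\begin{equation}\label{eq:kappa}
(1-3/d)/\sigma^2\leq\kappa_0^2/d\leq1/\sigma^2.
\end{equation}

For (a), bound $A_\alpha(\kappa_0)$ from below by $q^\alpha Z(\alpha\kappa_0)/Z(\kappa_0)^\alpha$. Apply Lemma~\ref{lem:Z} to the numerator, and~(\ref{eq:subgauss}) and~(\ref{eq:kappa}) to the denominator.

For (b), expand $A_\alpha(\kappa_0)$ and~(\ref{eq:gauss}) by the binomial theorem. The terms $k=0,1$ agree, so it suffices to show that $\ln\E[X_{\kappa_0}^k]\geq k(k-1)(1-\gamma)/(2\sigma^2)$ for $2\leq k\leq\alpha$. By Lemma~\ref{lem:Z}, (\ref{eq:subgauss}), (\ref{eq:Lambda-small}) and the bound $k^3/(k-1)\leq2\alpha^2$,
\[
\ln\frac{Z(k\kappa_0)}{Z(\kappa_0)^k}\geq\frac{k(k-1)\kappa_0^2}{2d}-\frac{k^4\kappa_0^4}{4d^3}\geq\frac{k(k-1)}2\cdot\frac{\kappa_0^2}d\Big(1-\frac{\alpha^2\kappa_0^2}{d^2}\Big).
\]
Now use~(\ref{eq:kappa}).

For (c), the variable $\kappa_0U$ converges in distribution to $N/\sigma$, and by~(\ref{eq:subgauss}) its exponential moments converge too. Hence $X_{\kappa_0}$ converges in distribution to $e^{N/\sigma-1/(2\sigma^2)}$. Fatou's lemma gives $\liminf V_\alpha(\kappa_0)\geq\epsG(\alpha,q,\sigma)$.
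\end{proof}

For example, let $d\geq10^6$ and $\sigma\geq1$. Whatever RDP another noise achieves at the integer orders up to 32, SGM achieves it as well with $0.11\%$ more variance, at every sampling rate.

\subsection{The Critical Order}\label{ss:phase}

We now fix $\sigma>0$ and let $q\to0$. The dimension $d$ and the order $\alpha>1$ may depend on $q$ in any way, subject to
\begin{equation}\label{eq:tau}
\frac{\sqrt d}{\sigma L}\to\tau\in(0,\infty].
\end{equation}
In particular $d\to\infty$. Define
\[
\eps_{\mathrm{quad}}=\tfrac12q^2\alpha\big(e^{1/\sigma^2}-1\big),\qquad F(\alpha)=\frac{\sqrt d}\sigma\,\Lambda\Big(\frac\alpha{\sigma\sqrt d}\Big).
\]

\begin{thm}\label{thm:phase}
Assume~(\ref{eq:tau}) and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\tau<1$, then
\[
\eps^*=\begin{cases}(1+o(1))\,\eps_{\mathrm{quad}}&\text{when }\alpha\leq q^{-(1-\tau-\eta)},\\
q^{1-\tau+o(1)}&\text{when }\alpha\geq q^{-(1-\tau+\eta)}.\end{cases}
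\]
\item[(b)] If $\tau>1$, let $\alpha^*=\sigma\sqrt d\,\Lambda^{-1}(\sigma L/\sqrt d)$ be the solution of $F(\alpha^*)=L$. Then
\[
\eps^*=\begin{cases}(1+o(1))\,\eps_{\mathrm{quad}}&\text{when }\alpha\leq(1-\eta)\alpha^*,\\
(1+o(1))(F(\alpha)-L)=\Omega(L)&\text{when }\alpha\geq(1+\eta)\alpha^*.\end{cases}
\]
Moreover $\alpha^*=\Theta(L)$, and $\alpha^*=(2+o(1))\sigma^2L$ if $\tau=\infty$.
\end{enumerate}
The same estimates hold for the noise $\Lap(\sqrt{d+1}/\sigma)$, which has level $\sigma$.
\end{thm}
\begin{proof}
Let $\lambda=\sqrt{d+1}/\sigma$ and $\kappa_1=\lambda(1+\lambda/d)$. As soon as $(1+\lambda/d)^2\leq2$, we have $\kappa_1-\kappa_1^2/(2d)\geq\lambda$. Theorem~\ref{thm:lower} and Lemma~\ref{lem:laplace} then give
\[
V_\alpha(\kappa_0)\leq\eps^*\leq\eps_{\Lap(\lambda)}(\alpha,q)\leq V_\alpha(\kappa_1).
\]
It is therefore enough to prove the estimates for $V_\alpha(\kappa)$ whenever $\kappa=(1+o(1))\sqrt d/\sigma$.

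Write $X=X_\kappa$ and $\|X\|_p=\E[X^p]^{1/p}$. By~(\ref{eq:subgauss}), both $Z(\kappa)$ and each fixed positive moment of $X$ are bounded. As in the proof of Theorem~\ref{thm:closed}(c), $X$ converges in distribution to $e^{N/\sigma-1/(2\sigma^2)}$. Hence $\E[(X-1)^2]\to e^{1/\sigma^2}-1$.

We claim that $V_\alpha(\kappa)=(1+o(1))\eps_{\mathrm{quad}}$ provided that
\begin{equation}\label{eq:criterion}
\alpha q\,\|X\|_{(1+\eta)\alpha}\to0.
\end{equation}
Since $\E[X]=1$, Taylor's formula gives
\[
A_\alpha(\kappa)-1=\tfrac12\alpha(\alpha-1)q^2\,\E[(X-1)^2W],\qquad W=2\int_0^1(1-s)\big(1+sq(X-1)\big)^{\alpha-2}\ud s.
\]
Condition~(\ref{eq:criterion}) implies $\alpha q\to0$, so $W\to1$ in probability. Also $0\leq W\leq(1+qX)^\alpha/(1-q)$, and Minkowski's inequality gives
\[
\|W\|_{1+\eta}\leq\big(1+q\|X\|_{(1+\eta)\alpha}\big)^\alpha/(1-q)=O(1).
\]
Thus $\E|W-1|^{1+\eta/2}\to0$, and H\"older's inequality gives $\E[(X-1)^2W]\to e^{1/\sigma^2}-1$. As $A_\alpha(\kappa)\to1$, taking logarithms proves the claim.

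\paragraph{Case I: $\tau<1$.} Here $X\leq e^\kappa=q^{-\tau+o(1)}$, so~(\ref{eq:criterion}) holds when $\alpha\leq q^{-(1-\tau-\eta)}$. Since $1-q+qX$ has mean 1, at every order we have $A_\alpha(\kappa)\leq(1+qe^\kappa)^{\alpha-1}$, and so
\begin{equation}\label{eq:pure}
V_\alpha(\kappa)\leq qe^\kappa=q^{1-\tau+o(1)}.
\end{equation}

Suppose that $\alpha\geq q^{-(1-\tau+\eta)}$, and fix $u\in(0,1)$ with $\tau(1-u)<\eta/2$. The density of $U$ at $x$ is at least $\frac12(1-x^2)^{(d-3)/2}$, so $\Pr[U\geq u]\geq e^{-O(d)}=e^{-O(L^2)}$. On this event $1-q+qX\geq1+q^{1-\tau u+o(1)}$. Therefore
\[
\ln A_\alpha(\kappa)\geq\alpha q^{1-\tau u+o(1)}-O(L^2).
\]
The first term is at least $q^{-\eta/2+o(1)}$ and dominates the second. Hence $V_\alpha(\kappa)\geq q^{1-\tau u+o(1)}$. As $u$ can be taken arbitrarily close to 1, this matches~(\ref{eq:pure}).

\paragraph{Case II: $\tau>1$.} Since $\Lambda$ is concave and increasing with $\Lambda(0)=0$, multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$. Lemma~\ref{lem:Z} thus gives, uniformly in $p\geq1$,
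\begin{equation}\label{eq:norm}
\ln\|X\|_p=\frac{\ln Z(p\kappa)}p-\ln Z(\kappa)=(1+o(1))F(p)+O(1).
\end{equation}
The quantity $a^*=\alpha^*/(\sigma\sqrt d)$ converges to the finite limit $\Lambda^{-1}(1/\tau)$, and $\alpha^*=\sigma^2L\,a^*/\Lambda(a^*)$. Together with~(\ref{eq:Lambda-small}), this proves the statements about the size of $\alpha^*$. For fixed $s>0$, the ratio $F(s\alpha^*)/L=\Lambda(sa^*)/\Lambda(a^*)$ converges. Its limit is less than 1 if $s<1$ and greater than 1 if $s>1$. (When $\tau=\infty$, the limit is $s$.)

If $\alpha\leq(1-\eta)\alpha^*$, then $(1+\eta)\alpha\leq(1-\eta^2)\alpha^*$. By~(\ref{eq:norm}), $q\|X\|_{(1+\eta)\alpha}\leq q^{\Omega(1)}$. Since $\alpha=O(L)$, condition~(\ref{eq:criterion}) holds.

If $\alpha\geq(1+\eta)\alpha^*$, then $\alpha\to\infty$ and $F(\alpha)\geq(1+\Omega(1))L$. The estimate follows from~(\ref{eq:norm}) and
\[
q\|X\|_\alpha\leq A_\alpha(\kappa)^{1/\alpha}\leq1+q\|X\|_\alpha.\qedhere
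\]
\end{proof}

Sampling does not improve the zCDP parameter of the Gaussian mechanism. The theorem tells us how much it can improve that of the best noise.

\begin{cor}\label{cor:zcdp}
Assume~(\ref{eq:tau}), and let $\rho^*$ be the infimum of $\sup_{\alpha>1}\eps_\xi(\alpha,q)/\alpha$ over all noises of level $\sigma$. If $\tau<1$, then $\rho^*=q^{2(1-\tau)+o(1)}$. If $\tau>1$, then $\rho^*$ stays bounded away from zero as $q\to0$.
\end{cor}
\begin{proof}
For $\tau>1$, take $\alpha=2\alpha^*$. For $\tau<1$, taking $\alpha=q^{-(1-\tau+\eta)}$ gives $\rho^*\geq q^{2(1-\tau)+\eta+o(1)}$.

For the upper bound use $\ell_2$-Laplace noise. Theorem~\ref{thm:phase} allows any choice of $\alpha$ as a function of $q$, so its estimates are uniform in $\alpha$. Hence $\eps/\alpha=O(q^2)$ for $\alpha\leq q^{-(1-\tau-\eta)}$. For larger orders, (\ref{eq:pure}) gives $\eps/\alpha\leq q^{2(1-\tau)-\eta+o(1)}$. Finally let $\eta\to0$.
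\end{proof}

\section{RDP Analysis of Arbitrary Algorithms}

So far the mechanism has seen the sample only through $f(T)$. A general algorithm could discard outliers, shape its noise to the sample, or rely on the randomness with which the other records were sampled. We show that none of this removes the transition, even when $f$ is a sum.

In this section a record consists of a label and a unit vector in $\R^d$, and $\Sigma(T)$ is the sum of the vectors in $T$. The proof uses a correlation test of the kind found in tracing attacks~\cite{BUV,DSSUV}. It also duplicates records and applies group privacy, as Steinke and Ullman do~\cite{SU}. The additional step is to apply group privacy only to those duplicates that were actually sampled, at a cost of $1/q$ for each.

\begin{thm}\label{thm:all}
Let $\mathcal{A}$ be a randomized algorithm with $\E\|\mathcal{A}(T)-\Sigma(T)\|^2\leq d\sigma^2$ for every finite set $T$ of records. Let $\M$ sample each record independently with probability $q$ and run $\mathcal{A}$ on the result. If $\M$ is $(\alpha,\eps)$-RDP, then for every integer multiple $j$ of $q$ with $81\leq j\leq R$,
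\[
\eps+L+\frac1j\;\geq\;\frac{\alpha-1}\alpha\,e^{-j/(\alpha-1)}\;\frac{d-1}{2j}\,\ln\left(1+\big(1-3j^{-1/4}\big)^2\frac{j^2}{R^2}\right).
\]
\end{thm}
\begin{proof}
Let $k=j/q$ and $m=\lceil R^2j^{-3/2}\rceil$. Since $j\leq R$, we have $m\leq2R^2j^{-3/2}$. Draw independent uniform unit vectors $x_1,\dots,x_m$. The dataset $S$ consists of $m$ blocks, and block $i$ holds $k$ records with distinct labels and the vector $x_i$. Let $S_{-i}$ be $S$ without block $i$. Let $Y$ be the output of $\M(S)$, and let $J_i\sim\mathrm{Bin}(k,q)$ be the number of records sampled from block $i$. For $y\in\R^d$ define
\[
C_i(y)=C\Big(y-j\sum_{l\neq i}x_l,\;x_i\Big),\qquad H_i(y)=-\frac{d-1}2\ln\big(1-C_i(y)^2\big).
\]
Let $I$ be an independent uniform index in $\{1,\dots,m\}$. We bound $\E[H_I(Y)]$ from both sides.

\paragraph{Upper bound from privacy.} The variable $U^2$ has the law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence $\Pr[U^2>s]\leq(1-s)^{(d-1)/2}$. The vector $x_i$ is independent of the pair $(S_{-i},\M(S_{-i}))$, so $C_i(\M(S_{-i}))$ is distributed as $U$. It follows that
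\begin{equation}\label{eq:null}
\Pr[H_i(\M(S_{-i}))>t]\leq e^{-t}\qquad\text{for all }t\geq0.
\end{equation}

Put $\beta=1-1/\alpha$. By H\"older's inequality, $\rdalpha PQ\leq\eps$ implies $P(E)\leq(e^\eps Q(E))^\beta$ for every event $E$ (see also~\cite{RDP}). Fix the vectors and a subset $B$ of block $i$ of size $J$. On the dataset $S_{-i}\cup B$, all of $B$ is sampled with probability $q^J$. Conditioned on that event, the output has the same law as $Y$ conditioned on the sample from block $i$ being $B$. Removing the records of $B$ one at a time, we get
\[
\Pr[Y\in E\mid B]\leq q^{-J}\Pr[\M(S_{-i}\cup B)\in E]\leq e^{J(\eps+L)}\Pr[\M(S_{-i})\in E]^{\beta^J}.
\]
Take $E=\{H_i>t\}$ and average over the vectors, keeping the labels in $B$ fixed. By concavity of $p\mapsto p^{\beta^J}$ and~(\ref{eq:null}), the average of the right-hand side is at most $\exp(J(\eps+L)-t\beta^J)$. Integrating the minimum of this bound and 1 over $t\geq0$ gives
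\[
\E[H_i(Y)\mid J_i]\leq\beta^{-J_i}\big(J_i(\eps+L)+1\big).
\]
For the binomial distribution, $\E[\beta^{-J_i}]=(1+\frac q{\alpha-1})^k$ and $\E[J_i\beta^{-J_i}]=\frac j\beta(1+\frac q{\alpha-1})^{k-1}$. Therefore
\begin{equation}\label{eq:Hupper}
\E[H_I(Y)]\leq\frac j\beta\,e^{j/(\alpha-1)}\Big(\eps+L+\frac1j\Big).
\end{equation}

\paragraph{Lower bound from accuracy.} Let $\Delta=Y-j\sum_ix_i$. The sum of the sample is $\sum_iJ_ix_i$, and $\E\|\sum_i(J_i-j)x_i\|^2\leq mj$. By the triangle inequality,
\[
\big(\E\|\Delta\|^2\big)^{1/2}\leq R+\sqrt{mj}\leq R_1,\qquad\text{where }R_1=R\big(1+\sqrt2\,j^{-1/4}\big).
\]
Let $b=\E\langle\Delta,x_I\rangle=\frac1m\E\langle\Delta,\sum_ix_i\rangle$. Since $\E\|\sum_ix_i\|^2=m$, the Cauchy--Schwarz inequality gives $|b|\leq R_1/\sqrt m$. Thus
\begin{equation}\label{eq:signal}
\frac{j+b}{R_1}\geq\frac j{R_1}-\frac{j^{3/4}}R\geq\frac jR\big(1-3j^{-1/4}\big)\geq0.
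\end{equation}

The vector $w=\Delta+jx_I$ satisfies $\langle w,x_I\rangle=\|w\|\,C_I(Y)$. Moreover,
\[
\E\langle w,x_I\rangle=j+b,\qquad\E\|w\|^2\leq R_1^2+2jb+j^2\leq R_1^2+(j+b)^2.
\]
A second application of Cauchy--Schwarz gives $\E[C_I(Y)^2]\geq(j+b)^2/(R_1^2+(j+b)^2)$. By convexity of $s\mapsto-\ln(1-s)$,
\[
\E[H_I(Y)]\geq\frac{d-1}2\ln\left(1+\frac{(j+b)^2}{R_1^2}\right).
\]
Combining this with~(\ref{eq:Hupper}) and~(\ref{eq:signal}) proves the theorem.
\end{proof}

\begin{cor}\label{cor:all}
Let $\M$ be as in Theorem~\ref{thm:all}.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ such that, whenever $\min(\alpha,R)\geq100$,
\[
\eps\geq c_0\min\big(\alpha/\sigma^2,\;\sqrt d/\sigma\big)-L-1.
\]
\item[(b)] Fix $\sigma,\eta>0$, and let $q\to0$ with $d/L^2\to\infty$. If $\alpha\geq(1+\eta)\,2e\sigma^2L$, then $\eps\geq(\eta-o(1))L$.
\end{enumerate}
\end{cor}
\begin{proof}
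Let $j$ be the largest multiple of $q$ that does not exceed $\min(\alpha-1,R)$.

In (a) we have $j\geq\min(\alpha,R)-2\geq98$, so $1-3j^{-1/4}$ is bounded below by a positive constant. Since $\ln(1+x)\geq x/2$ on $[0,1]$, the right-hand side in Theorem~\ref{thm:all} is at least a constant times $dj/R^2=j/\sigma^2$.

In (b), \renyi\ divergence is nondecreasing in the order, so we may take $\alpha=(1+\eta)2e\sigma^2L$. Then $j=(1+o(1))\alpha\to\infty$ and $j/R\to0$. The right-hand side equals $(1+o(1))\,j/(2e\sigma^2)=(1+\eta+o(1))L$.
\end{proof}

\section{Discussion}

The RDP of SGM is the same in every dimension, but its distance from the optimum is not. The deciding quantity is $\sqrt d/\sigma$, which is essentially the largest privacy loss of $\ell_2$-Laplace noise. When it is below $\ln(1/q)$, sampling suppresses even the worst outcome, and this noise is far more private than Gaussian noise at high orders. When it is far above $\ln(1/q)$, as in the training of large models, a restriction to orders $O(\sigma^2\ln(1/q))$ is unavoidable. Since an RDP accountant adds up per-step values, Theorems~\ref{thm:universal} and~\ref{thm:closed} also limit what a change of noise can do to its output over any number of steps.

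Our results concern \renyi\ divergence and mean squared error. They do not identify the noise with the best exact $(\eps,\delta)$-curve under composition. They also leave out the boundary case $\tau=1$, dimensions $d\leq3$, and very small noise, $\sigma\sqrt d<2$.

The main remaining gap is in Corollary~\ref{cor:all}. When $d\gg\sigma^2L^2$, the critical order is $(2+o(1))\sigma^2L$ for mechanisms that perturb $f(T)$. For arbitrary algorithms we have shown only that it is at most $(2e+o(1))\sigma^2L$. We do not know whether an algorithm that inspects the individual records of its sample can gain any part of this factor of $e$.

\end{document}
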